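\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\vP}{\vec{P}}
\newcommand{\vQ}{\vec{Q}}

\title{Phylogeny of Mixture Models:\\ A Short Proof of the Duality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The duality theorem of \v{S}tefankovi\v{c} and Vigoda concerns evolutionary models given by multi-linear polynomials on an open set. It says that either two different 4-leaf trees generate a common mixture distribution, or a linear test tells the trees apart. We give a short proof. We separate a point from a cone in the space spanned by the asymmetries of the distributions on one tree, and an average over a cube shows that the separating vector is already a test. The first step holds for every model. It gives, without computer algebra, non-identifiable mixtures for each fixed rate matrix with distinct rates in Kimura's 3-parameter model. We also show that the theorem extends to larger trees when the model is closed under multiplication, and that otherwise it can fail on five leaves.
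\end{abstract}

\section{Introduction}

Different sites of a genome evolve at different rates. Even when all sites share one tree topology, the data therefore come from a mixture of distributions with different branch lengths. Whether the mixture determines the topology depends on the model of evolution. \v{S}tefankovi\v{c} and Vigoda \cite{SV} proved a dichotomy for a large class of models: if mixtures determine the topology of a 4-leaf tree at all, then the sign of a linear function distinguishes any two topologies.

The purpose of this paper is to simplify the proof of that theorem. We first give the definitions, then state the results and compare the argument with earlier work.

\subsection{Background}

Let $\Omega$ be a finite set of states and let $\pi$ be a distribution on $\Omega$. A \emph{model} is a non-empty set $\M$ of stochastic matrices indexed by $\Omega$, each reversible with respect to $\pi$. Our trees are unrooted and binary, with leaves labeled $1,\dots,n$.

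Given a tree $T$ and matrices $\vP=(P_e)\in\M^{E(T)}$, pick a root $r$ and direct the edges away from it. The distribution of the states at the leaves is
\begin{equation}\label{eq:mu}
\mu_{T,\vP}(a)=\sum_{\ell}\pi(\ell(r))\prod_{uv\in E(T)}P_{uv}(\ell(u),\ell(v)),\qquad a\in\Omega^n,
\end{equation}
where $\ell$ runs over the assignments of states to vertices that equal $a$ on the leaves. By reversibility the choice of root does not matter.

A polynomial is \emph{multi-linear} if it has degree at most one in each variable.

\begin{definition}
A model is \emph{parameterized by an open set} if $\M=\{P(x): x\in O\}$, where $O\subseteq\R^m$ is open and the entries of $P(x)$ are multi-linear polynomials in $x$.
\end{definition}

The set $O$ need not be bounded, convex or connected.

\subsection{Mixture Models}

A \emph{mixture on $T$} is a finite convex combination of distributions $\mu_{T,\vP}$ with $\vP\in\M^{E(T)}$. It is \emph{non-identifiable} if it is also a mixture on a tree $T'\neq T$. The three trees with four leaves are $T_1=14|23$, $T_2=13|24$ and $T_3=12|34$.

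\begin{definition}
A vector $t\in\R^{\Omega^4}$ is a \emph{linear test} if $t^T\mu$ is positive for all mixtures $\mu$ on $T_2$ and negative for all mixtures $\mu$ on $T_3$.
\end{definition}

\subsection{Duality Theorem: Non-identifiability or Linear Tests}

The following is the duality theorem \cite[Theorem 4]{SV}. Its last sentence is an addition that comes out of our proof.

\begin{theorem}\label{thm:dual}
Let $\M$ be parameterized by an open set. Then exactly one of the following is true.
\begin{enumerate}
\item[(i)] Some mixture on a 4-leaf tree is non-identifiable.
\item[(ii)] The model has a linear test.
\end{enumerate}
In case (i), every $\vP\in\M^5$ occurs with positive weight in a non-identifiable mixture on $T_2$.
\end{theorem}

In \cite{SV} alternative (i) is worded without a restriction on the number of leaves. The proof there treats four leaves, and Corollary 8 of that paper asserts that this case suffices. That reduction needs a hypothesis. It is met by the Cavender--Farris--Neyman (CFN), Jukes--Cantor and Kimura models, but not by all models.

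\begin{theorem}\label{thm:large}\hfil
\begin{enumerate}
\item If $\M$ is closed under multiplication and has a linear test, then no mixture on any tree is non-identifiable. For models closed under multiplication, Theorem~\ref{thm:dual} therefore also holds with trees of any size allowed in (i).
\item There is a model, parameterized by an open interval, that has both a linear test and a non-identifiable mixture on five leaves.
\end{enumerate}
\end{theorem}

The only earlier proof of the duality theorem that we know is that of \v{S}tefankovi\v{c} and Vigoda (see also their companion paper \cite{SVb}, and the discussion by Allman, Rhodes and Sullivant \cite{ARS}). Besides the separating hyperplane theorem it has four steps. It forms the Minkowski difference of the sets of mixtures on $T_2$ and $T_3$. It eliminates coordinates until the remaining polynomials are linearly independent. It makes the separation strict by translating a hypothetical zero to the origin and perturbing along a monomial of least degree. Finally, it antisymmetrizes the separating vector to obtain a test.

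We keep the separating hyperplane theorem, but apply it inside a subspace $V$ built from the single tree $T_2$. Every non-zero vector of $V$ is antisymmetric and defines a non-zero polynomial, so the first, second and fourth steps are not needed. The third is replaced by one identity, the mean value property \eqref{eq:mean}.

Several ingredients are borrowed. The use of convex separation, and of the exchange of leaves $1$ and $4$, is from \cite{SV}, whose explicit CFN example is a mixture fixed by that exchange. Deducing strict positivity from a mean value property is the classical argument for harmonic functions. Matsen, Mossel and Steel \cite[Proposition 9]{MMS} use multi-linearity in a related way, to write a tree distribution as an average of distributions with extreme edge parameters.

\subsection{Outline of Paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:dual} contains the whole proof of Theorem~\ref{thm:dual}. The remaining sections are not used in that proof. Section~\ref{sec:K3} applies its first step to the CFN model and to Kimura's 3-parameter model (K3). Section~\ref{sec:large} proves Theorem~\ref{thm:large}.

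\section{Preliminaries}\label{sec:prelim}

For $z\in\R^{\Omega^4}$ let $z^*(a_1,a_2,a_3,a_4)=z(a_4,a_2,a_3,a_1)$, and call $z$ \emph{symmetric} if $z^*=z$. Exchanging leaves $1$ and $4$ turns $T_2$ into $T_3$. Hence the mixtures on $T_3$ are exactly the vectors $\mu^*$ with $\mu$ a mixture on $T_2$. In particular, a symmetric mixture on $T_2$ is non-identifiable.

For $\vP\in\M^5$ put
\[
\mu_{\vP}=\mu_{T_2,\vP},\qquad \Delta_{\vP}=\mu_{\vP}-\mu_{\vP}^*,
\]
and let $V$ be the linear span of all the $\Delta_{\vP}$. Every $t\in V$ satisfies $t^*=-t$, so
\begin{equation}\label{eq:anti}
t^Tz^*=-t^Tz\quad\text{for all }z,\qquad\text{and}\qquad t^T\Delta_{\vP}=2\,t^T\mu_{\vP}.
\end{equation}

We use the ordinary, non-strict separating hyperplane theorem (see \cite[Theorem 11.3]{Rock}): if $K$ is a non-empty convex subset of a finite-dimensional Euclidean space $V$ and $v\in V\setminus K$, then some non-zero $t\in V$ satisfies $t^Ty\ge t^Tv$ for all $y\in K$.

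\section{Duality Theorem}\label{sec:dual}

The first step makes no assumption on the model.

\begin{lemma}\label{lem:cone}
For any model $\M$, at least one of the following is true.
\begin{enumerate}
\item[(a)] Every $\vP\in\M^5$ occurs with positive weight in a symmetric mixture on $T_2$.
\item[(b)] Some non-zero $t\in V$ satisfies $t^T\mu_{\vQ}\ge0$ for all $\vQ\in\M^5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K\subseteq V$ be the cone of finite non-negative combinations of the $\Delta_{\vQ}$. If $-\Delta_{\vP}=\sum_i c_i\Delta_{\vQ_i}$ with $c_i\ge0$, then $\mu_{\vP}+\sum_i c_i\mu_{\vQ_i}$ is symmetric, and dividing by $1+\sum_i c_i$ makes it a mixture. So if (a) fails, some $-\Delta_{\vP}$ lies outside $K$. By separation there is a non-zero $t\in V$ for which $t^Ty$ is bounded below on $K$. Since $K$ is a cone, $t^Ty\ge0$ on $K$, and \eqref{eq:anti} gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
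Any two distinct 4-leaf trees can be relabeled as $T_2$ and $T_3$, so (i) and (ii) exclude each other. Case (a) of Lemma~\ref{lem:cone} gives (i), together with the last sentence of the theorem. It remains to show that the vector $t$ of case (b) is a linear test.

Let $x\in O^5\subseteq\R^{5m}$ list the parameters of the five edges, and put $f(x)=t^T\mu_{\vP(x)}\ge0$. Different edges use different variables, so by \eqref{eq:mu} the polynomial $f$ is multi-linear. It is not the zero polynomial, since otherwise \eqref{eq:anti} would make $t$ orthogonal to $V$, and hence to itself.

Given $x\in O^5$, let $X$ be uniform on a small axis-parallel cube in $O^5$ with center $x$. Then
\begin{equation}\label{eq:mean}
f(x)=\E f(X)>0.
\end{equation}
The equality holds monomial by monomial, because the coordinates of $X$ are independent. The inequality holds because $f\ge0$ on the cube and a non-zero polynomial cannot vanish on a whole cube.

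Thus $t^T\mu>0$ for every mixture $\mu$ on $T_2$, and $t^T\mu^*<0$ by \eqref{eq:anti}.
\end{proof}

\section{Non-identifiability in CFN and K3}\label{sec:K3}

Lemma~\ref{lem:cone} also shortens the main negative applications of the duality theorem. Non-identifiability for CFN is due to Steel, Sz\'ekely and Hendy \cite{SSH}. For K3, tests are ruled out in \cite[Section 7]{SV} by enumerating orbits of leaf patterns. For a fixed rate matrix they are ruled out there, for almost all rates, by evaluating a $9\times9$ Wronskian.

Let $\Omega$ be the group $\Z_2$ (for CFN) or $\Z_2\times\Z_2$ (for K3), with $\pi$ uniform. Let $\mathcal{A}$ be the algebra of matrices whose $(a,b)$ entry depends only on $a+b$. It has dimension $|\Omega|$. The next proof combines Lemma~\ref{lem:cone} with two known ideas: contracting the internal edge \cite[Observation 12]{SV}, and placing permutation matrices on the edges \cite[Proposition 13]{CFK}.

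\begin{lemma}\label{lem:span}
If the linear span of $\M$ is $\mathcal{A}$ and the identity $I$ lies in the closure of $\M$, then case (a) of Lemma~\ref{lem:cone} holds.
\end{lemma}

\begin{proof}
Suppose that $t$ is as in case (b). Put $P_i$ on the edge at leaf $i$, and let the matrix on the internal edge tend to $I$. We find that
\[
F(P_1,\dots,P_4)=\frac1{|\Omega|}\sum_{b\in\Omega^4}t(b)\sum_{g\in\Omega}\prod_{i=1}^4P_i(g,b_i)
\]
is non-negative on $\M^4$. Since $t^*=-t$, exchanging $P_1$ and $P_4$ changes the sign of $F$. So $F$ vanishes on $\M^4$ and, being linear in each matrix, on $\mathcal{A}^4$.

Given $a\in\Omega^4$, let $P_i\in\mathcal{A}$ be the permutation matrix of $g\mapsto g+a_i$. Then $F=0$ says that $\sum_g t(a_1+g,\dots,a_4+g)=0$. Every $\mu_{\vQ}$, and so every vector of $V$, is unchanged when the same $g$ is added to all four states. Hence $t(a)=0$ for all $a$, a contradiction.
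\end{proof}

\begin{corollary}
The CFN model has non-identifiable mixtures. So does the model $\{\exp(sR):s>0\}$, for every K3 rate matrix $R$ whose three off-diagonal rates $\alpha,\beta,\gamma$ are positive and distinct.
\end{corollary}

\begin{proof}
Both models lie in $\mathcal{A}$ and have $I$ in their closure. For CFN, any two distinct matrices of the model span $\mathcal{A}$. For K3, the eigenvalues $0$, $-2(\alpha+\beta)$, $-2(\alpha+\gamma)$, $-2(\beta+\gamma)$ of $R$ are distinct. By the Vandermonde determinant the matrices $\exp(jR)$, $j=1,\dots,4$, are linearly independent, so they span $\mathcal{A}$. Now apply Lemma~\ref{lem:span}.
\end{proof}

\section{Trees with More Than Four Leaves}\label{sec:large}

Here we prove the two parts of Theorem~\ref{thm:large}.

\subsection{Models closed under multiplication}

\begin{proof}[Proof of Theorem~\ref{thm:large}, Part 1]
This is the reduction used in \cite{SV}. Two distinct binary trees on the same leaves induce distinct trees on some set of four leaves (Bandelt and Dress \cite{BD}). Sum \eqref{eq:mu} over the states of all the other leaves. The result is a distribution on the induced tree, in which each edge carries the product of the matrices along the corresponding path. These products lie in $\M$. A non-identifiable mixture therefore has a marginal that is a non-identifiable mixture on four leaves, and a linear test rules this out.
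\end{proof}

\subsection{A non-identifiable mixture for CFN with restricted weights}

Take the CFN model with states $\pm1$, in which an edge with parameter $\theta$ changes the state with probability $(1-\theta)/2$. Restrict $\theta$ to $O=(1/5,3/5)$. This is one of the restricted models of \cite[Section 6.3]{SV}.

For a set $S$ of leaves, let $q_S$ be the expected product of the states in $S$. These moments are linear in the distribution and determine it. Each edge $e$ multiplies the state by an independent sign of mean $\theta_e$, and the root state is uniform. So $q_S=0$ for odd $|S|$, while for even $|S|$ it is the product of $\theta_e$ over the edges that split $S$ into two odd parts.

\begin{proof}[Proof of Theorem~\ref{thm:large}, Part 2]
Let $\theta_i$ be the parameter of the edge at leaf $i$. We first verify the test given in \cite{SV}. On $T_2$, with internal parameter $\eta$,
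\[
q_{13}+q_{24}-q_{12}-q_{34}=\theta_1\theta_3+\theta_2\theta_4-\eta(\theta_1\theta_2+\theta_3\theta_4).
\]
The ratio of $\theta_1\theta_2$ to $\theta_3\theta_4$ lies between $1/9$ and $9$. Therefore
\[
\eta(\theta_1\theta_2+\theta_3\theta_4)<\frac35\Big(3+\frac13\Big)\sqrt{\theta_1\theta_2\theta_3\theta_4}
=2\sqrt{\theta_1\theta_2\theta_3\theta_4}\le\theta_1\theta_3+\theta_2\theta_4.
\]
So $q_{13}+q_{24}-q_{12}-q_{34}$ is positive on $T_2$. It changes sign when leaves $1$ and $4$ are exchanged, and hence is a linear test.

Now let $T$ be the 5-leaf tree whose internal vertices form a path $u,v,w$, with leaves $1,3$ attached to $u$, leaf $4$ to $v$, and leaves $2,5$ to $w$. Let $\theta_6$ and $\theta_7$ be the parameters of $uv$ and $vw$. Exchanging leaves $1$ and $4$ changes $T$, so it suffices to find a mixture on $T$ that is fixed by this exchange. Put
\[
A=\theta_3(\theta_1-\theta_6\theta_4),\qquad B=\theta_7(\theta_4-\theta_6\theta_1).
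\]
The exchange moves exactly four pairs of even sets, and
\[
q_{13}-q_{34}=A,\quad q_{1235}-q_{2345}=\theta_2\theta_5A,\quad q_{24}-q_{12}=\theta_2B,\quad q_{45}-q_{15}=\theta_5B.
\]
We need each of these four quantities to average to zero.

Let $a=1/5+\epsilon$, $b=3/5-\epsilon$ and $g=2/5$, and put
\[
c=b(b^2-a),\qquad \lambda=\frac{a(1-a)}{b^2-a}.
\]
At $\epsilon=0$ the numerator and denominator of $\lambda$ both equal $4/25$. The first increases with $\epsilon$ and the second decreases, so $\lambda>1$ for small $\epsilon>0$. Define $k>1$ by $k+1/k=2\lambda^2$. Then $k\to1$ as $\epsilon\to0$, so we can fix $\epsilon>0$ with $a,b,gk,g/k\in O$. Mix the following three parameter vectors, with weights proportional to the first column.
\[
\begin{array}{c|ccccccc|cc}
\text{weight}&\theta_1&\theta_2&\theta_3&\theta_4&\theta_5&\theta_6&\theta_7&A&B\\ \hline
\lambda&a&g&b&b&g&b&a&-c&\lambda c\\
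1/2&b&gk&a&a&g/k&b&b&\lambda c&-c\\
1/2&b&g/k&a&a&gk&b&b&\lambda c&-c
\end{array}
\]
The weighted sum of $A$ is $-\lambda c+\lambda c=0$. The same holds for $\theta_2\theta_5A$, because $\theta_2\theta_5=g^2$ in every row. The weighted sums of $\theta_2B$ and $\theta_5B$ both equal
\[
gc\Big(\lambda^2-\frac{k+1/k}{2}\Big)=0.
\]
Hence the mixture is non-identifiable.
\end{proof}

\end{document}
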